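\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}

\begin{document}

\title[Short proofs of Gaussian approximation of moments]{Short proofs of Gaussian approximation for moments of independent sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs, with smaller error terms, of the estimates of Lis comparing the $p$-th moment of a sum of independent random variables with the Gaussian one. They concern $2\leq p\leq 4$ for symmetric summands with bounded kurtosis, and even $p$ under a Bernstein-type moment condition (an upper bound for centered summands, two-sided bounds for symmetric ones).
\end{abstract}

\maketitle

\section{Introduction}

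Lata\l a \cite{latala} showed that, for $p\geq3$, the $p$-th moment of a sum of independent symmetric variables with logarithmically concave tails differs from that of the Gaussian variable of the same variance by at most $p$ times the largest standard deviation of a summand. Lis \cite{lis} obtained such estimates from moment conditions alone. His main result (Propositions 1--3 and Corollaries 1 and 4 of \cite{lis}) has three parts, in which the factor $p$ is replaced by
\begin{itemize}
\item[(a)] $\sqrt{3m}$, if $2\leq p\leq4$ and the summands are symmetric with kurtosis at most $6m$, where $m\geq1$ is an integer;
\item[(b)] $2\lceil C^2(r-1)\rceil$, if $p=2r\geq4$ is even and the summands are symmetric and satisfy condition \eqref{eq:C} below with $C\geq1$;
\item[(c)] $2\lceil C^2r(r-1)/2\rceil$, for the upper bound only, if the summands in (b) are merely centered.
\end{itemize}
In cases (a) and (b) he also proves the lower bounds of Propositions \ref{prop:small} and~\ref{prop:lower} below. His method is to remove the summands of largest variance, compare the rest with a Gaussian or Rademacher sum, and estimate the removed part separately. In (b) and (c) the comparison rests on two counts of multi-indices.

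We prove all of this without splitting the sum. Each factor of the characteristic function, or of the moment generating series, is bounded by an exponential, so that the variances simply add up. The inequality of arithmetic and geometric means (AM--GM) then leads to a Gaussian variable, either with a modified variance (Lemma \ref{lem:cos}) or with a shifted mean (Lemma \ref{lem:series}). The resulting factors are $3^{1/4}\sqrt m$ in (a) and $Cr$ in both (b) and (c), where one argument serves for the two upper bounds. The proof occupies Sections 2--4. Section 5, which is not needed for it, treats the remaining Proposition 4 of \cite{lis}.

Several ingredients are old. The integral formula of Section 2 is the one used by Haagerup \cite{haagerup}. Its combination with Taylor bounds for the cosine, and the separate treatment of large arguments, come from \cite{latala,lis}. The exponential majorant of Section 3 is the one behind Bernstein's inequality \cite[Section~2.8]{blm}. A related bound for even moments, with a larger leading constant, is attributed to Kannan in \cite{hsu}.

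In what follows $X_1,\ldots,X_n$ are independent centered random variables, not all zero, ordered so that the numbers $\sigma_k=\|X_k\|_2$ are nonincreasing. Here $\|X\|_p=(\E|X|^p)^{1/p}$. We put $S=\sum_k X_k$ and $\sigma^2=\sum_k\sigma_k^2$. The letter $g$ stands for a standard Gaussian variable, and $\gamma_p=\|g\|_p$.

\section{Moments of order between $2$ and $4$}

Let $f(x)=\cos x-1+x^2/2$, so that $0\leq f(x)\leq\min\{x^2/2,\,x^4/24\}$. We first compare $S$ with Gaussian variables on the dilations of $f$.

\begin{lem}\label{lem:cos}
Suppose that the $X_k$ are symmetric, $h\geq\sigma_1$, and $\E X_k^4\leq 6h^2\sigma_k^2$ for all $k$. Then for every real $t$,
\[
\E f\Big(tg\sqrt{\sigma^2-\sigma_1^2}\Big)\leq \E f(tS)\leq \E f\Big(tg\sqrt{\sigma^2+h^2}\Big).
\]
\end{lem}

\begin{proof}
Put $a_k=t^2\sigma_k^2/2$, $a=\sum_k a_k$, $b=t^2h^2/2$ and $\varphi_k=\E\cos tX_k$. By symmetry and independence, $\E\cos tS$ equals $\varphi=\prod_k\varphi_k$. The claim therefore reads
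\[
e^{-(a-a_1)}-a_1\leq\varphi\leq e^{-(a+b)}+b.
\]
The bounds on $f$ give $1-a_k\leq\varphi_k\leq1-(1-b)a_k$. We use AM--GM in the form $y^{1-s}\leq(1-s)y+s$, where $y>0$ and $0\leq s\leq1$.

The upper bound is trivial if $b\geq1$. If $b<1$, then $a_k\leq b$ shows that $0<\varphi_k\leq e^{-(1-b)a_k}$, and so
\[
\varphi\leq e^{-(1-b)a}\leq(1-b)e^{-a}+b\leq e^{-(a+b)}+b.
\]

For the lower bound, let first $a_1<1$. Then $\varphi_k\geq1-a_k\geq e^{-a_k/(1-a_1)}$, so $y=\prod_{k\geq2}\varphi_k$ satisfies
\[
e^{-(a-a_1)}\leq y^{1-a_1}\leq(1-a_1)y+a_1\leq\varphi+a_1.
\]
If $a_1\geq1$, all the $\varphi_k$ lie in the interval $[1-a_1,1]\cap[-1,1]$, which is closed under multiplication. Hence $\varphi\geq1-a_1$, and this suffices.
\end{proof}

\begin{prop}\label{prop:small}
Under the assumptions of Lemma \ref{lem:cos}, for $2\leq p\leq4$,
\[
\gamma_p\sqrt{\sigma^2-\sigma_1^2}\leq\|S\|_p\leq\gamma_p\sqrt{\sigma^2+h^2}.
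\]
\end{prop}

\begin{proof}
For $2<p<4$ the number $K_p=\int_0^\infty f(t)t^{-p-1}\,dt$ is positive and finite, and a change of variable gives
\[
\int_0^\infty f(tx)\,t^{-p-1}\,dt=K_p|x|^p.
\]
Integrate the inequalities of Lemma \ref{lem:cos} against $t^{-p-1}\,dt$ and use Tonelli's theorem. The cases $p=2,4$ follow by continuity.
\end{proof}

The next statement contains part (a).

\begin{cor}\label{cor:small}
If the $X_k$ are symmetric, $m\geq1$, and $\E X_k^4\leq6m\sigma_k^4$ for all~$k$, then for $2\leq p\leq4$,
\[
\big|\,\|S\|_p-\gamma_p\sigma\big|\leq3^{1/4}\sqrt m\,\sigma_1\leq\sqrt{3m}\,\sigma_1.
\]
\end{cor}

\begin{proof}
Take $h=\sqrt m\,\sigma_1$. Both square roots in Proposition \ref{prop:small} are within $h$ of $\sigma$, and $\gamma_p\leq\gamma_4=3^{1/4}$.
\end{proof}

\begin{rem}
If the $X_k$ are symmetric with logarithmically concave tails, then $\E X_k^4\leq6\sigma_k^4$ by \cite[Proposition 1]{latala}. So Corollary \ref{cor:small} holds with $m=1$, and Proposition \ref{prop:small} applied to $X_3,\ldots,X_n$ with $h=\sigma_2$ gives
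\[
\|S\|_p\leq\|X_1+X_2\|_p+\gamma_p\sqrt{\sigma^2-\sigma_1^2}\qquad(2\leq p\leq4).
\]
Together with the lower bound of Proposition \ref{prop:small}, these are the estimates by which Corollaries 2 and 3 of \cite{lis} extend Lata\l a's results to $2\leq p<3$.
\end{rem}

\section{Even moments for centered summands}

We write $[z^j]A$ for the coefficient of $z^j$ in a formal power series $A$. The notation $A\preceq B$ means that $|[z^j]A|\leq[z^j]B$ for all $j$. This relation is preserved under products.

\begin{lem}\label{lem:series}
For $v,c\geq0$ and every integer $p\geq1$,
\[
[z^p]\exp\Big(\frac{vz^2}{1-cz}\Big)\leq[z^p]\exp\Big(vz^2+\frac{p-1}{2}\,cz\Big).
\]
\end{lem}

\begin{proof}
By the binomial series for $(1-cz)^{-j}$, the left-hand side equals
\[
\sum_{2j+i=p}\frac{v^j}{j!}\,\frac{c^i}{i!}\;j(j+1)\cdots(j+i-1).
\]
The $i$ factors $j,\ldots,j+i-1$ have arithmetic mean $(p-1)/2$. By AM--GM their product is at most $((p-1)/2)^i$, and this substitution turns the sum into the right-hand side.
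\end{proof}

From now on $r\geq1$ is an integer and $\E X_k^{2r}<\infty$ for all $k$. Put $v_k=\sigma_k^2/2$ and $P_k(z)=\sum_{j=0}^{2r}\E X_k^j\,z^j/j!$. By independence,
\begin{equation}\label{eq:product}
\frac{\E S^{j}}{j!}=[z^{j}]\prod_{k=1}^nP_k\qquad(j\leq2r).
\end{equation}

\begin{prop}\label{prop:upper}
Let $c>0$ be such that $|\E X_k^j|\leq j!\,v_kc^{j-2}$ for $2\leq j\leq2r$ and all $k$. Then
\[
\|S\|_{2r}\leq\big\|\sigma g+(r-\tfrac12)c\big\|_{2r}\leq\gamma_{2r}\sigma+(r-\tfrac12)c.
\]
\end{prop}

\begin{proof}
Since $\E X_k=0$, the assumption gives
\begin{equation}\label{eq:majorant}
P_k\preceq1+\frac{v_kz^2}{1-cz}\preceq\exp\Big(\frac{v_kz^2}{1-cz}\Big).
\end{equation}
Multiply over $k$, and apply \eqref{eq:product} and Lemma \ref{lem:series} with $v=\sigma^2/2$, $p=2r$. We get
\[
\frac{\E S^{2r}}{(2r)!}\leq[z^{2r}]\exp\Big(\frac{\sigma^2z^2}{2}+(r-\tfrac12)cz\Big)=\frac{\E\big(\sigma g+(r-\frac12)c\big)^{2r}}{(2r)!}.
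\]
The second inequality of the proposition is the triangle inequality.
\end{proof}

The moment condition of \cite{lis} is that, for some $C\geq1$,
\begin{equation}\label{eq:C}
|\E X_k^j|\leq C^{j-2}\frac{j!}{2^{j/2}}\,\sigma_k^j\qquad(2\leq j\leq2r,\ 1\leq k\leq n).
\end{equation}
For symmetric variables only even $j$ matter.

\begin{cor}\label{cor:centered}
If \eqref{eq:C} holds, then $\|S\|_{2r}\leq\gamma_{2r}\sigma+Cr\sigma_1$.
\end{cor}

\begin{proof}
The right-hand side of \eqref{eq:C} equals $j!\,v_k(C\sigma_k/\sqrt2)^{j-2}$, so Proposition \ref{prop:upper} applies with $c=C\sigma_1/\sqrt2$.
\end{proof}

For $r\geq2$ we have $Cr\leq2\lceil C^2(r-1)\rceil\leq2\lceil C^2r(r-1)/2\rceil$. Thus Corollary~\ref{cor:centered} contains part (c) and the upper bound in part (b).

\section{Even moments for symmetric summands}

Only the lower bound is left. Let $e_r$ denote the $r$-th elementary symmetric polynomial, and recall that $\gamma_{2r}^{2r}=1\cdot3\cdots(2r-1)=(2r)!/(2^rr!)$.

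\begin{prop}\label{prop:lower}
If the $X_k$ are symmetric, then
\[
\E S^{2r}\geq(2r)!\,e_r(v_1,\ldots,v_n)\geq\gamma_{2r}^{2r}\Big(\sum_{k\geq r}\sigma_k^2\Big)^r.
\]
\end{prop}

\begin{proof}
The odd moments vanish, so $1+v_kz^2\preceq P_k$, and \eqref{eq:product} gives the first inequality. The middle expression is $\gamma_{2r}^{2r}\sum\sigma_{k_1}^2\cdots\sigma_{k_r}^2$, where the sum runs over ordered $r$-tuples of distinct indices. Sum over $k_r,k_{r-1},\ldots,k_1$ in turn. Each time at most $r-1$ values of the index are excluded, so each summation contributes a factor of at least $\sum_{k\geq r}\sigma_k^2$.
\end{proof}

This completes part (b).

\begin{cor}\label{cor:symmetric}
If the $X_k$ are symmetric and satisfy \eqref{eq:C}, then
\[
\big|\,\|S\|_{2r}-\gamma_{2r}\sigma\big|\leq Cr\sigma_1.
\]
\end{cor}

\begin{proof}
By AM--GM, $\gamma_{2r}\leq\sqrt r$. Hence Proposition \ref{prop:lower} gives
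\[
\|S\|_{2r}\geq\gamma_{2r}\big(\sigma-\sqrt{r-1}\,\sigma_1\big)\geq\gamma_{2r}\sigma-r\sigma_1.
\]
The upper bound is Corollary \ref{cor:centered}.
\end{proof}

\begin{rem}
Linear growth in $r$ cannot be avoided in Corollaries \ref{cor:centered} and \ref{cor:symmetric}. A single symmetric exponential variable of variance $1$ satisfies \eqref{eq:C} with $C=1$, and its $2r$-th moment is $((2r)!)^{1/(2r)}/\sqrt2\geq\sqrt2\,r/e$.
\end{rem}

\section{Moments of arbitrary order}

Let $R=\sum_k\sigma_k\varepsilon_k$, where the $\varepsilon_k$ are independent symmetric signs, and let $M_j=\E R^{2j}$, with $M_0=1$. Proposition 4 of \cite{lis} compares $R$ with a truncation of $S$. We keep the plan of its proof, which is to treat even moments and then interpolate, but shorten both steps. The first lemma corresponds to Lemmas 4--7 of \cite{lis}. It uses the same binomial estimates, but reads the coefficients off \eqref{eq:majorant}.

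\begin{lem}\label{lem:truncated}
Assume \eqref{eq:C} and let $1\leq q\leq r$ be an integer. Put $N=q-1$ if the $X_k$ are symmetric, and $N=q(q-1)/2$ otherwise. If $D$ is an integer with $C^2N\leq D<n$, then $T=\sum_{k>D}X_k$ satisfies $\E T^{2q}\leq M_q$.
\end{lem}

\begin{proof}
For $k>D$ the first relation in \eqref{eq:majorant} holds with $c^2=C^2v_{D+1}$. In the symmetric case it also holds with $1-c^2z^2$ in place of $1-cz$. Expanding the product over $k>D$, we obtain
\[
\frac{\E T^{2q}}{(2q)!}\leq\sum_{i=0}^{q-1}\beta_i\,c^{2i}\,e_{q-i}(v_{D+1},\ldots,v_n).
\]
Here $\beta_i=\binom{q-1}{i}=\binom Ni$ in the symmetric case, and otherwise
\[
\beta_i=\binom{q+i-1}{2i}=\frac1{(2i)!}\prod_{s=0}^{i-1}\big(2N-s(s+1)\big)\leq\binom Ni,
\]
because $s(s+1)\geq2s$ and $(2i)!\geq2^ii!$. Since $C^2(N-s)\leq D-s$ for $s\geq0$, we have
\[
\beta_ic^{2i}\leq\binom Di v_{D+1}^i\leq e_i(v_1,\ldots,v_D).
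\]
Therefore $\E T^{2q}\leq(2q)!\,e_q(v_1,\ldots,v_n)$, which is at most $M_q$ by Proposition~\ref{prop:lower} applied to $R$.
\end{proof}

The second lemma replaces Lemma 8 of \cite{lis}. It is due to Nayar and Oleszkiewicz \cite{no}, and we give the argument of Havrilla, Nayar and Tkocz~\cite{hnt}.

\begin{lem}\label{lem:newton}
For every integer $l\geq1$, $M_{l-1}M_{l+1}\leq\frac{2l+1}{2l-1}M_l^2$.
\end{lem}

\begin{proof}
By the product formula for $\cosh$, the entire function
\[
F(w)=\sum_{j\geq0}\frac{M_j}{(2j)!}w^j=\prod_{k=1}^n\cosh(\sigma_k\sqrt w)
\]
is a locally uniform limit of real polynomials with only real zeros. By Rolle's theorem, the $(l-1)$-th derivative $Q$ of such a polynomial again has only real zeros $x_i$, so $Q'^2-QQ''=Q^2\sum_i(w-x_i)^{-2}\geq0$ on the real line. In the limit, $F^{(l-1)}(0)F^{(l+1)}(0)\leq F^{(l)}(0)^2$. This is the claim, as $F^{(j)}(0)=j!\,M_j/(2j)!$.
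\end{proof}

\begin{prop}
Assume \eqref{eq:C}, and let $2\leq p\leq2r$ and $l=\lfloor p/2\rfloor$. Put $D=\lceil C^2l\rceil$ if the $X_k$ are symmetric, and $D=\lceil C^2l(l+1)/2\rceil$ otherwise. If $D<n$, then
\[
\E\Big|\sum_{k>D}X_k\Big|^p\leq\frac{2l+1}{2l-1}\,\E|R|^p.
\]
\end{prop}

\begin{proof}
Write $p=2l+2\theta$ and $T=\sum_{k>D}X_k$. If $\theta=0$, use Lemma \ref{lem:truncated} with $q=l$. If $0<\theta<1$, then $l+1\leq r$, and the lemma applies with both $q=l$ and $q=l+1$. H\"older's inequality then gives
\[
\E|T|^p\leq M_l^{1-\theta}M_{l+1}^{\theta}\qquad\text{and}\qquad M_l^{1+\theta}\leq M_{l-1}^\theta\,\E|R|^p.
\]
Hence $\E|T|^p\leq(M_{l-1}M_{l+1}/M_l^2)^\theta\,\E|R|^p$, and Lemma \ref{lem:newton} concludes the proof.
\end{proof}

\end{document}
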